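# Non-Landau criticality at the global optimum of rank-constrained linear in-context learning with fresh tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Landau theory of linear in-context learning predicts a test error that diverges on both sides of the interpolation threshold, with a peak of height $\lambda^{-1/2}$ at ridge $\lambda$. We prove that this picture fails as soon as the key–query dimension is a fixed fraction $\rho<1$ of the token dimension. We treat global minimizers, with the ridge acting on the key–query product, Gaussian tokens, finite normalized context length and a fresh task in each context. The dimension tends to infinity first. The threshold lies at $\tau_c=\rho(2-\rho)$, and for $\tau\le\tau_c$ the error is bounded uniformly in $\lambda$. As $t=\tau-\tau_c\to0^+$, the ridgeless training loss vanishes like $te^{-2S/t}$ and the ridgeless error diverges like $B/t$, with $S$ and $B$ in closed form. A Lambert function replaces the Landau susceptibility, and the peak height is asymptotically $(B/2S)\ln(1/\lambda)$. The proof matches a first-moment lower bound with a second-moment construction. Both use the fact that matrices of fixed rank form a minimal submanifold.

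## I. INTRODUCTION

In-context regression asks a network to read $\ell$ demonstrations

$$y_i=\mathbf w\cdot\mathbf x_i+\sigma\epsilon_i \tag{1.1}$$

of an unknown task $\mathbf w\in\mathbb R^d$ and then to label one more input [1]. In linear in-context learning (LICL), the answer is linear in a $d\times(d+1)$ matrix $\mathbf P$. This matrix is pretrained by ridge regression on $n=\tau d^2$ contexts.

Lu *et al.* computed the learning curves of this model by the cavity method [2]. Kim, Choi, Jeon and Han then organized its double-descent singularity into a Landau theory [3]. Put $\gamma=(1+\sigma^2)d/\ell$. At unlimited task diversity, their result for the test error near $\tau=1$ is

$$\mathcal E\simeq\frac{\mathcal A}{\sqrt{(\tau-1)^2+4\lambda/(1+\gamma)}},\qquad \mathcal A=\sigma^2+\frac{\gamma}{1+\gamma}. \tag{1.2}$$

They find the same critical exponents at every task diversity and every finite context length.

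We ask how far this universality extends. The matrix $\mathbf P$ comes from the product of a query matrix and a key matrix. Appendix A of Ref. [3] observes that only the product matters, and the product is then treated as unconstrained. This is exact when the key–query dimension $r$ is at least $d$. An attention head usually has $r<d$, and pretraining is then a nonconvex problem over matrices of rank at most $r$.

We determine the critical behavior of the global minimizer for every $\rho=r/d\in(0,1)$, at finite $\ell/d$ and with a fresh task in each context. Define

$$\tau_c=\rho(2-\rho),\qquad B=\tau_c\Big(1+\sigma^2-\frac{\tau_c}{1+\gamma}\Big),$$
$$S=\tfrac14\big[(2-\rho)^2\ln(2-\rho)+\rho^2\ln\rho-2(1-\rho)^2\ln(4-4\rho)\big]\in(0,1). \tag{1.3}$$

For $\tau\le\tau_c$ the error stays bounded as $\lambda\to0$. For small $t=\tau-\tau_c>0$, Eq. (1.2) is replaced by

$$\mathcal E\simeq B\chi,\qquad \chi=\frac1{t\,[1+\mathcal W(\Lambda)]},\qquad \Lambda=\frac{\lambda\,\tau^2}{(1+\gamma)\,t^2}\,e^{1+2S/t}. \tag{1.4}$$

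Here $\mathcal W$ is the Lambert function, $\mathcal We^{\mathcal W}=\Lambda$. Equation (1.4) holds up to constant factors for all $0<\lambda\le1$, and its relative error tends to zero as $\chi\to\infty$.

The Landau theory has three divergences: below the threshold, at it, and above it. Only the last survives. The peak drops from order $\lambda^{-1/2}$ to order $\ln(1/\lambda)$, and no fixed $\rho$ removes it.

Rigorous results on the interpolation peak mostly concern models that are linear in their parameters [4,5]. A recent theory of its critical dynamics also treats linear regression [6]. The replicon law of Ref. [7] is derived for convex losses and leaves clustered solution spaces open. For low-rank matrices, parameter counting is known to govern noiseless recovery [8]. Tied attention and quadratic networks of extensive width, whose weights are positive semidefinite, have been analyzed by the methods of statistical physics [9–11]. We know of no published determination of the critical law of the global minimizer under an active rank constraint of extensive size.

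Several of our tools are borrowed. Minimality of the fixed-rank matrices is proved in Refs. [12], and their volume was computed in Ref. [14]. The Gaussian-weighted volume is Huisken's functional [13]. Conditioning on a center before taking a second moment is in the spirit of Bolthausen [15], and amplifying the resulting probability by concentration goes back to Frieze [16]. The passage from Gaussian to actual features is a Lindeberg argument of the kind used in Refs. [17].

Section II formulates the model and states two lemmas. Section III proves the lower bound on the training loss, and Section IV constructs matrices that attain it. Section V states and proves the main theorem. Section VI discusses its scope.

## II. FORMULATION OF RANK-CONSTRAINED LICL

### A. Model and notation

Each context has its own task $\mathbf w$, uniform on the sphere of radius $\sqrt d$. It contains $\ell+1$ pairs (1.1) with independent $\mathbf x_i\sim\mathcal N(0,I_d/d)$ and $\epsilon_i\sim\mathcal N(0,1)$. As in Refs. [2,3], the prediction is

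$$\hat y=\mathbf x_{\ell+1}^\top\mathbf P\,v,\qquad v=\frac1\ell\sum_{i=1}^\ell y_i\begin{pmatrix}d\,\mathbf x_i\\ y_i\end{pmatrix}.$$

Pretraining on $n$ independent contexts minimizes

$$f=L+\frac\lambda d|\mathbf P|^2,\qquad L=\frac1n\sum_{\mu=1}^n(y^\mu_{\ell+1}-\hat y^\mu)^2,\qquad \operatorname{rank}\mathbf P\le r. \tag{2.1}$$

The test error $\mathcal E$ is the mean squared error on a new context. We take $d\to\infty$ with

$$\ell/d\to\alpha\in(0,\infty),\qquad r/d\to\rho\in(0,1),\qquad n/d^2\to\tau>0 .$$

Throughout, $\sigma\ge0$ and $\gamma=(1+\sigma^2)/\alpha$.

The Frobenius, operator and nuclear norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_*$, and $s_j$ is the $j$th largest singular value. The positive constants $c,C,t_0,K_0$ depend only on $(\rho,\alpha,\sigma)$, with $t_0$ sufficiently small and $K_0$ sufficiently large. The symbol $o(\cdot)$ and the phrase "with high probability" (w.h.p.) refer to $d\to\infty$ with all other parameters fixed. We write $x\mathrel{\dot\le}y$ for $x\le e^{o(d^2)}y$. Finally,

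$$m=d+1,\quad N=dm,\quad p=m-r,\quad p'=d-r,\quad D=N-pp',\quad u=t/\tau .$$

Thus $D/d^2\to\tau_c$ and $(n-D)/n\to u$.

### B. Statistics of one context

Let $\Sigma=\mathbb E\,vv^\top$ and pass to the whitened variables

$$\bar v=\Sigma^{-1/2}v,\qquad h=\sqrt d\,\mathbf x_{\ell+1}\bar v^\top,\qquad P=\mathbf P\Sigma^{1/2}/\sqrt d .$$

The rank is unchanged, $\hat y=P\cdot h$, and $h$ is centered and isotropic in $\mathbb R^N$. Let $X$ be the $n\times N$ matrix with rows $h^\mu$. Appendix A shows that $\Sigma=\operatorname{diag}(\Sigma_1I_d,\Sigma_2)$, with $\Sigma_1\to1+\gamma$ and $\Sigma_2\to(1+\sigma^2)^2$, and that

$$\mathcal E(P)=\mathcal A+|P-P_*|^2,\qquad P_*=(d\Sigma_1)^{-1/2}(I_d,\,0).$$

Here $\mathcal A=1+\sigma^2-1/\Sigma_1$ tends to the value in Eq. (1.2). In this notation,

$$B=\lim\tau_c\big[\mathcal A+(1-\tau_c)|P_*|^2\big]. \tag{2.2}$$

Given $(\mathbf w,v)$, the residual $y_{\ell+1}-P\cdot h$ is a centered Gaussian process in $P$ with covariance

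$$\mathcal C(P,P')=\sigma^2+(\mathbf w/\sqrt d-P\bar v)\cdot(\mathbf w/\sqrt d-P'\bar v).$$

This covariance does not concentrate when $P$ has a few large singular values. To handle such matrices we define the *bulk error* and the *spike fraction*,

$$\mathcal E_b(P)=\mathcal A+\min_{\operatorname{rank}Y\le\sqrt d}|P-P_*-Y|^2,\qquad \psi=1-\mathcal E_b/\mathcal E .$$

**Lemma 1.** *Fix $M,\beta>0$.*

*(a) Uniformly over $\|P\|,\|P'\|\le M/\sqrt d$, we have $\mathcal C(P,P')=\mathcal A+(P-P_*)\cdot(P'-P_*)+o(1)$ in $L^1$.*

*(b) There is an absolute $c_0>0$ such that, uniformly over $|P|\le M$,*

$$\phi(P):=\mathbb E\,[\beta+\mathcal C(P,P)]^{-1/2}\le\min\Big\{\mathcal E_b^{c_0-1/2}\mathcal E^{-c_0},\ C\mathcal E^{-1/2}\ln(2+\mathcal E/\beta)\Big\}+o(1).$$

*(c) Uniformly over the spaces $T$ of Eq. (2.3), the projection of $h$ on $T$ has squared norm $D(1+o(1))$ in $L^1$. If $n\le N$, then $\|X\|\le Cd$ w.h.p.*

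### C. Geometry of the learning space

Let $\mathcal M$ be the $D$-dimensional manifold of $d\times m$ matrices of rank $r$, and let $\overline{\mathcal M}$ be its closure. Write $P=UAW^\top$, with $A$ of size $r\times r$ and with orthogonal matrices $(U,U_\perp)$ and $(W,W_\perp)$. The tangent space at $P$ is

$$T(U,W)=\{J:\ U_\perp^\top JW_\perp=0\}. \tag{2.3}$$

We denote the projection on it by $\Pi_P$, and put $\Pi_P^\perp=1-\Pi_P$. Variations of $A$, of the column space and of the row space are mutually orthogonal. Hence

$$\int_{\mathcal M}g\,d\mathrm{vol}=\mathsf G_p\mathsf G_{p'}\,\mathbb E_{U,W}\int g(UAW^\top)\,|\det A|^{p+p'}dA, \tag{2.4}$$

where the frames are Haar distributed and $\mathsf G_p$ is the volume of the Grassmannian of $r$-planes in $\mathbb R^{r+p}$. Define

$$F(J)=\Big(\frac D{2\pi}\Big)^{D/2}\int_{\mathcal M}e^{-D|P-J|^2/2}\,d\mathrm{vol},\qquad \Theta=F(0),$$

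and let $\pi_J$ be the probability measure proportional to the integrand. Put $\mathrm{vol}^*=(D/2\pi e)^{D/2}\,\mathrm{vol}$. Since $\mathcal M$ is a cone,

$$\mathrm{vol}^*\{P\in\mathcal M:\ |P-J|\le R\}\le R^D\,F(J/R). \tag{2.5}$$

**Lemma 2.**

*(a) $d^{-2}\ln\Theta\to S>0$.*

*(b) For every $J$, the field $P\mapsto\Pi_PJ$ is divergence free on $\mathcal M$, and $F(sJ)$ is nonincreasing in $s\ge0$.*

*(c) Let $J=J_0+Y$, with $|J_0|$ bounded, $\|J_0\|\le M|J_0|/\sqrt d$ and $\operatorname{rank}Y\le\sqrt d$. Then*

$$F(J)\mathrel{\dot\le}\Theta\exp\Big[-\frac D2\big(1-\tau_c-CM|J|\big)|J_0|^2\Big].$$

*(d) If $s_r(J)\ge s/\sqrt d$ with $s\ge1$, then $F(J)\mathrel{\dot\le}e^{Cd^2/s}$.*

*(e) For a fixed frame $W_0$ and $\eta<1$, we have $\mathbb P(\|W_0^\top W_\perp\|\le\eta)\ge\eta^{rp}\,\mathsf B_p/\mathsf G_p$. Here $\mathsf B_p$ is the volume of the operator-norm unit ball in $\mathbb R^{r\times p}$.*

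The lemmas are proved in Appendices A and B. We also use two standard facts.

- A $1$-Lipschitz function on $SO(d)\times SO(m)$ is sub-Gaussian with variance proxy $C/d$ [18].
- A centered Gaussian $d\times m$ matrix with covariance at most $s^2I_N$ has mean operator norm at most $3s\sqrt d$ [19]. Hence a uniform unit vector in a subspace of dimension at least $cd^2$ has operator norm at most $C/\sqrt d$ w.h.p.

Both bounds on the training loss are expressed through

$$\mathcal L(K,b)=Ku^2\exp\Big(-2+\frac{b-2S}t\Big),\qquad \delta=t+\frac1K .$$

## III. ANNEALED LOWER BOUND

By annealing we mean a first-moment count of the basins of the loss.

**Proposition 1.** *Fix $0<t\le t_0$ and $K_{\max}<\infty$. W.h.p., every $P\in\overline{\mathcal M}$ with $K:=\mathcal E(P)\le K_{\max}$ satisfies*

$$L(P)\ge\mathcal L(K,\ c/K-Ct^2), \tag{3.1}$$

*and, if $K\ge K_0$,*

$$L(P)\ge\mathcal L(K,\ B/K+c\psi(P)-C\delta^{3/2}). \tag{3.2}$$

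Fix $K\ge\mathcal A/2$, $\psi_0\in[0,1]$ and $|b|\le S$, and consider the class

$$\mathcal P=\{P\in\overline{\mathcal M}:\ K\le\mathcal E\le(1+t^2)K,\ \psi\ge\psi_0\}.$$

Let $\mathsf p$ be the probability that $\|X\|\le Cd$ and that some $P_0\in\mathcal P$ has $L(P_0)\le\mathcal L:=\mathcal L(K,b)$. We show that $\mathsf p\to0$ for the values of $b$ in Eqs. (3.1) and (3.2), with $\psi_0$ in place of $\psi$. The proposition then follows from a union bound over finite grids of mesh $t^2/2$ in $\ln K$ and $\psi_0$.

Put $\beta=\mathcal L/u$ and $\eta^2=t\sqrt{\mathcal L/K}$. Both $\beta/K$ and $\eta$ lie between $e^{-C/t}$ and $e^{-c/t}$.

### A. Replacing the manifold by flat pieces

For an invertible $r\times r$ matrix $A$ with orthogonal polar factor $O$, let

$$\tilde A=A+\vartheta O,\qquad \vartheta=t^6\sqrt{K/d}.$$

Then $\|\tilde A^{-1}A\|\le1$, $\|A\tilde A^{-1}\|\le1$ and $\|\tilde A^{-1}\|\le1/\vartheta$. The matrix $O$ is the gradient of the convex function $\|A\|_*$, so the map $A\mapsto\tilde A$ does not decrease distances or volumes.

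Given frames $(U,W)$, write the elements of $T=T(U,W)$ in block form as $\begin{pmatrix}A&A_2\\A_3&0\end{pmatrix}$. Let $\Omega\subset T$ consist of those that lie within distance $t^6\sqrt K$ of $\mathcal P$ and obey

$$\|\tilde A^{-1}A_2\|,\ \|A_3\tilde A^{-1}\|\le(1+t^2)\eta . \tag{3.3}$$

Let $G$ be the compression of $X^\top X$ to $T$, and define

$$Z=\mathbb E_{U,W}\int_\Omega e^{-nL(P)/2\beta}\det(G+t^3n)^{1/2}\,dP .$$

Suppose that the event defining $\mathsf p$ occurs, with $P_0=U_0A_0W_0^\top$. Take any frames with $\|U_0^\top U_\perp\|\le\eta$ and $\|W_0^\top W_\perp\|\le\eta$, and let $P_1$ be the projection of $P_0$ on $T$. Then

$$|P_1-P_0|\le\eta^2|P_0|\le Ct\sqrt{\mathcal L},$$

so $L(P_1)\le(1+Ct)\mathcal L$. The blocks of $P_1$ satisfy $A_2=AH$, where $H=(W_0^\top W)^{-1}W_0^\top W_\perp$ has norm at most $\eta/\sqrt{1-\eta^2}$. The analogous relation holds for $A_3$.

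Now add a perturbation $\Delta\in T$ with $\|\Delta\|\le C\sqrt{\beta/(t^3d)}$. The norms in Eq. (3.3) are then at most $\eta/\sqrt{1-\eta^2}+2\|\Delta\|/\vartheta$. Since $\|\Delta\|/\vartheta\le C\eta^2t^{-9}$, we have $P_1+\Delta\in\Omega$ for almost every such $\Delta$.

These perturbations form a symmetric set of measure at least $1/2$ under $\mathcal N(0,\beta(G+t^3n)^{-1})$. Expand the quadratic function $L$ about $P_1$ and symmetrize the linear term. The inner integral in $Z$ is then at least $\frac12(2\pi\beta)^{D/2}e^{-nu(1+Ct)/2}$. By Lemma 2(e),

$$Z\ge\tfrac12\,(2\pi\beta)^{D/2}e^{-nu(1+Ct)/2}\ \eta^{r(p+p')}\frac{\mathsf B_p\mathsf B_{p'}}{\mathsf G_p\mathsf G_{p'}}. \tag{3.4}$$

### B. Averaging over the training set

Fix $T$ and $P\in\Omega$. The weight $e^{-nL(P)/2\beta}$ has mean $\beta^{n/2}\phi(P)^n$, and the samples remain independent after tilting by it. The weight of one sample is at most $1$, and its mean is bounded below as $d\to\infty$. By Lemma 1(c), the tilted second-moment matrix $\Xi$ of $h$ on $T$ therefore has trace $D(1+o(1))$.

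Let $e_j$ be the elementary symmetric polynomials of the eigenvalues. The Cauchy–Binet formula and Maclaurin's inequality give

$$\mathbb E_{\rm tilt}\det(G+t^3n)=\sum_{j=0}^D\frac{n!}{(n-j)!}\,e_j(\Xi)\,(t^3n)^{D-j}\mathrel{\dot\le}\frac{n!}{(n-D)!}\Big(1+\frac{t^3n}{n-D}\Big)^D .$$

By Stirling's formula, the right side is $\mathrel{\dot\le}e^{Ct^2d^2}(D/e)^D(e/u)^{n-D}$. Jensen's inequality then bounds the mean of the square root of the determinant.

Every $P\in\Omega$ is within $Ct^6\sqrt K$ of $\tilde P=U\tilde AW^\top\in\mathcal M$. Let $\bar\phi(\tilde P)$ be the supremum of $\phi$ over the ball of that radius about $\tilde P$. Integrating over $A_2$ and $A_3$ produces at most the factor

$$|\det\tilde A|^{p+p'}\,[(1+t^2)\eta]^{r(p+p')}\,\mathsf B_p\mathsf B_{p'} .$$

We change variables from $A$ to $\tilde A$, use Eq. (2.4), and apply Markov's inequality with Eq. (3.4). The powers of $\eta$ cancel, leaving

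$$\mathsf p\mathrel{\dot\le}e^{Ct^2d^2}\Big(\frac{e^2\beta}u\Big)^{(n-D)/2}\!\int\bar\phi^{\,n}\,d\mathrm{vol}^*\ \mathrel{\dot\le}\ e^{(b/2+Ct^2)d^2}\,\frac{K^{(n-D)/2}}\Theta\int\bar\phi^{\,n}\,d\mathrm{vol}^*. \tag{3.5}$$

The integral runs over the points of $\mathcal M$ within $Ct^6\sqrt K$ of $\mathcal P$.

### C. Evaluating the integral

Slice this domain by $\theta=\mathcal E_b/K$, in steps of $1/d$. Displacements of size $Ct^6\sqrt K$ change $\theta$ and $\mathcal E/K$ by at most $Ct^6$. In particular, $\theta\le1-\psi_0+2t^2$.

Each point of a slice is within $\sqrt{K\theta-\mathcal A}+o(1)$ of some $P_*+Y$, where

$$\operatorname{rank}Y\le\sqrt d,\qquad |Y|^2\le K(1+2t^2-\theta)+o(1).$$

Such matrices $Y$ have a $1/d$-net of size $e^{O(d^{3/2}\ln d)}$. The slice is thus covered by $e^{o(d^2)}$ balls of squared radius $R^2=K\theta-\mathcal A+o(1)$, and Eq. (2.5) applies to each.

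Write the contribution of the slice to Eq. (3.5) as $e^{(b/2+Ct^2)d^2}I(\theta)$. For $\theta\le t^4$, the second bound of Lemma 1(b) and the inequality $F\le\Theta$ give

$$I\mathrel{\dot\le}(2t^4)^{D/2}(C/t)^n\le e^{-d^2}.$$

For $\theta\ge t^4$, the first bound gives $\sqrt K\bar\phi\le(1+Ct^2)\theta^{c_0-1/2}$. Using $\theta-\mathcal A/K\le\theta e^{-\mathcal A/K\theta}$ and $n-D\le c_0n$, we obtain

$$I\mathrel{\dot\le}e^{Ct^2d^2}\min(\theta,1)^{c_0n/2}\,e^{-D\mathcal A/2K}\,\max_Y\frac{F((P_*+Y)/R)}\Theta . \tag{3.6}$$

Since $F\le\Theta$, this proves Eq. (3.1).

For Eq. (3.2), let $K\ge K_0$ and first take $\theta\ge1/2$. Apply Lemma 2(c) with $J_0=P_*/R$, $M=1$ and

$$|J|\le C\big(K^{-1/2}+t+\sqrt{(1-\theta)_+}\big).$$

The resulting error term $C\sqrt{(1-\theta)_+}/K$ is at most a small multiple of $(1-\theta)_+$ plus $C/K^2$. With Eq. (2.2), we find

$$d^{-2}\ln I\le-\frac B{2K}-c(1-\theta)_++C\delta^{3/2}+o(1).$$

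The same inequality holds for $\theta<1/2$, where $I\le e^{-cd^2}$. Since $1-\theta\ge\psi_0-2t^2$, Eq. (3.2) follows. ∎

## IV. QUENCHED CONSTRUCTION

We now show that a typical training set attains the annealed bound.

**Proposition 2.** *Fix $0<t\le t_0$ and $K_0\le K\le t^{-2}$. W.h.p., some $P\in\overline{\mathcal M}$ satisfies*

$$\|P\|\le C\sqrt{K/d},\qquad |P|\le\sqrt K+C,\qquad L(P)\le\mathcal L(K,\ B/K+C\delta^{3/2}). \tag{4.1}$$

In Sections IV A–C we solve a homogeneous problem in which $X$ is a standard Gaussian $n\times N$ matrix. Put $\omega=K^{-1/2}\ge t$. We are given a deterministic plane $\mathcal H\subset\mathbb R^N$ and a deterministic center $a$ with

$$\|a\|\le\frac{C\omega}{\sqrt d},\qquad K|a|^2=\tau|P_*|^2+\frac{\tau\mathcal A}{1-\tau}+o(1). \tag{4.2}$$

We look for $P\in\overline{\mathcal M}$ such that $X(P-a)$ and $\Pi_{\mathcal H}(P-a)$ are small. Section IV D transfers the solution to LICL.

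### A. A trial measure with mean $a$

Under $\pi_0$, the numbers $Ds_j^2$ with $j\le r$ are the eigenvalues of an $r\times r$ Wishart matrix with $d+p$ degrees of freedom. So w.h.p. the nonzero singular values lie in $[c,C]/\sqrt d$, and $|P|=1+O(d^{-1/2})$.

Divide this set of singular-value vectors into $e^{O(d\ln d)}$ cells of diameter $d^{-2}$. Let $\pi'$ be $\pi_0$ conditioned on the most probable cell. This measure is invariant under left and right rotations. Under it, $1$-Lipschitz functions are sub-Gaussian with variance proxy $C/d^2$.

For $\|J\|\le C\omega/\sqrt d$, let $\Phi_J$ be the time-one map of the flow $\dot P=\Pi_PJ$. Since $\|\Pi_PJ\|\le2\|J\|$, trajectories that start in the support of $\pi'$ keep their nonzero singular values of order $d^{-1/2}$. On such matrices, the usual perturbation bound for singular subspaces gives

$$|\Pi_PJ-\Pi_{P'}J|\le C\sqrt d\,\|J\|\,|P-P'|,$$

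and the same holds in operator norm. Hence $\Phi_J-\mathrm{id}$ is $C\omega$-Lipschitz, and

$$\Phi_J(P_0)=P_0+\Pi_{P_0}J+\mathrm{Rem},\qquad \|\mathrm{Rem}\|\le C\sqrt d\,\|J\|^2 .$$

For $P_0\sim\pi'$ we have $\mathbb EP_0=0$ and $\mathbb E\,\Pi_{P_0}J=(D/N)J$. The continuous map $J\mapsto(N/D)(a-\mathbb E\,\mathrm{Rem})$ preserves the ball $\|J\|\le2(N/D)\|a\|$. By Brouwer's theorem it has a fixed point $J$.

Let $\mu$ be the law of $P=\Phi_J(P_0)$, and put $z=P-a$. Then $\mathbb Ez=0$. The flow preserves volume by Lemma 2(b), so

$$d\mu/d\mathrm{vol}^*\mathrel{\dot\le}1/\Theta. \tag{4.3}$$

Along the flow, the first two time derivatives of $|P|^2$ are $2P\cdot J$ and $2|\Pi_PJ|^2$. Also $|J-(N/D)a|\le C\omega^2$. Therefore

$$\zeta^2:=\mathbb E|z|^2=1+\frac{1-\tau_c}{\tau_c}|a|^2+O(\omega^3)+o(1).$$

By Eqs. (2.2) and (4.2), $\zeta\ge1$ and

$$\zeta^D\mathrel{\dot\le}\exp\Big[\Big(\frac B{2K}+C\delta^{3/2}\Big)d^2\Big]. \tag{4.4}$$

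Let $\mathcal G$ be the part of the support of $\mu$ on which

$$\big||z|-\zeta\big|\le d^{-1/2},\qquad |\Pi_{\mathcal H}z|\le d^{-1/2},\qquad |\Pi_P^\perp a|\ge c\omega .$$

Concentration gives $\mu(\mathcal G)\to1$.

### B. First moment

Set $b=B/K+C_1\delta^{3/2}$, where $C_1$ is chosen below, and let $\beta=\mathcal L(1,b)/u$. We may assume $b\le S$, so that $\beta\le e^{-S/t}$.

For $P\in\mathcal G$, put $\hat z=z/|z|$. Let $T'$ be the part of the tangent space at $P$ that is orthogonal to $z$. Let $\Delta\in T'$ minimize $|X(\hat z+\Delta)|^2$, and call the minimum $Q$. Define $E_P$ as the event

$$\Big|\frac Q{(n-D)\beta}-1\Big|\le t,\qquad \|\Delta\|\le\frac Ct\sqrt{\frac\beta d},\qquad |\Pi_{\mathcal H}\Delta|\le d^{-1/2},\qquad \|X\|\le Cd .$$

Our partition function is

$$\mathcal Z=\Big(\frac{1+\beta}\beta\Big)^{n/2}\int_{\mathcal G}e^{-|X\hat z|^2/2\beta}\,\mathbf 1_{E_P}\,d\mu(P).$$

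Tilt the law of $X$ by the exponential weight. Then $X\hat z\sim\mathcal N(0,\frac\beta{1+\beta}I_n)$, independently of the restriction of $X$ to $z^\perp$. Consequently $Q\sim\frac\beta{1+\beta}\chi^2_{n-D+1}$, and $\Delta$ is uniformly oriented in $T'$. The least singular value of $X$ on $T'$ is at least $ct\sqrt n$ w.h.p., which gives $|\Delta|\le C\sqrt\beta/t$. So $E_P$ holds w.h.p. under the tilt, and $\mathbb E\mathcal Z\to1$.

Suppose that $E_P$ occurs, and write $P+|z|\Delta$ in blocks as in Section III A. Inserting $A_3A^{-1}A_2$ in the empty corner restores rank $r$. This correction has Frobenius norm at most $C\beta/t^2$, which is much smaller than $t\sqrt{u\beta}$. Thus $\mathcal Z>0$ implies that some $\tilde P\in\overline{\mathcal M}$ obeys

$$\|\tilde P\|\le C/\sqrt d,\qquad |\tilde P|\le1+C\omega,\qquad |\Pi_{\mathcal H}(\tilde P-a)|\le t\sqrt{u\beta}, \tag{4.5}$$

$$|X(\tilde P-a)|\le(1+C\delta)\sqrt{nu\beta}. \tag{4.6}$$

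### C. Second moment

We prove that $\mathbb E\mathcal Z^2\mathrel{\dot\le}1$. Fix $P\in\mathcal G$. For $P'\in\mathcal G$, put $q=\hat z\cdot\hat z'$ and $x=\sqrt{1-q^2}$. Without the indicators, the pair contributes

$$\Big[1-\frac{q^2}{(1+\beta)^2}\Big]^{-n/2}\le\min\Big\{x^{-n},\ (1+\beta)^n(x^2+2\beta)^{-n/2}\Big\}. \tag{4.7}$$

We integrate over $P'$ in three ranges, slicing the overlap variables in steps of $1/d$. The slicing costs only a factor $e^{o(d^2)}$, because $\beta$ is fixed. Let $q_0$ be a small constant, chosen before $t_0$ and $K_0$.

*Small overlaps: $|q|\le q_0$.* For $0\le s\le1$, Lemma 2(c) gives

$$\mathbb E_{\pi_0}e^{\pm Ds\,\hat z\cdot P_0}=e^{Ds^2/2}\,F(\pm s\hat z)/\Theta\mathrel{\dot\le}e^{Ds^2(\tau_c+Cs)/2}.$$

The same bound holds under $\pi'$. The difference $z'-P_0'$ is a centered, $C\omega$-Lipschitz function of $P_0'$. Hölder's inequality with exponents $1+\omega$ and $1+1/\omega$ therefore yields, for $s\le q_0$,

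$$\mathbb E_\mu e^{\pm Ds\,\hat z\cdot z'}\mathrel{\dot\le}e^{Ds^2(\tau_c+Cs+C\omega)/2}.$$

Markov's inequality gives

$$\mu(\mathcal G\cap\{|q|\ge s\})\mathrel{\dot\le}e^{-(3-\tau_c)Ds^2/4}.$$

Because $\tau_c<1$, this outweighs $(1-s^2)^{-n/2}$ when $q_0$ and $t$ are small.

*Intermediate overlaps: $|q|\ge q_0$ and $x\ge t^3$.* A slice is covered by $O(d)$ balls of radius $\zeta x+o(1)\le2$. Their centers are $a+s\hat z$ with $q_0/2\le|s|\le2$, so they have norm at least $q_0/4$ and operator norm at most $C/\sqrt d$.

By Lemma 2(b), we may shrink the argument of $F$ in Eq. (2.5) to a small constant length. Lemma 2(c) then gives $F\mathrel{\dot\le}\Theta e^{-cd^2}$. By Eq. (4.3), the slice contributes $\mathrel{\dot\le}\zeta^Dt^{-3(n-D)}e^{-cd^2}$, which is at most $1$.

*Overlaps near $\pm1$: $x\le t^3$.* The pseudoinverse identity $P'=P'P'^{+}P'$ implies, for either sign,

$$\|\Pi_P^\perp P'\|_*\le\frac{|U_\perp^\top P'|\,|P'W_\perp|}{s_r(P')}\le C\sqrt d\,|P'\pm P|^2. \tag{4.8}$$

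Suppose that $q<0$. Then $P+P'=2a+O(t^3)$, and Eq. (4.8) gives $a\cdot\Pi_P^\perp P'\le C\omega^3$. On the other hand,

$$a\cdot\Pi_P^\perp P'=2|\Pi_P^\perp a|^2+O(\omega t^3)\ge c\omega^2 .$$

This is a contradiction, so $q>0$.

Decompose $\hat z'=q\hat z+\xi_1+\xi_2$, with $\xi_1\in T'$ and $\xi_2$ orthogonal to both $T'$ and $z$. Put $x_i=|\xi_i|$, so that $x_1^2+x_2^2=x^2$. The difference $P'-P=\zeta(\hat z'-\hat z)+o(1)$ has three orthogonal parts.

- Its part in $T'$ has norm $\zeta x_1+o(1)$.
- Its part along $\Pi_Pz$ has norm $O(t^3)$, and we approximate it on a grid of mesh $1/d$.
- Its normal part lies in a nuclear-norm ball of Gaussian width $C(x+o(1))^2d$, by Eq. (4.8). By Sudakov's inequality [19], this ball has a net of mesh $t^{3/2}(x+o(1))$ with at most $e^{Ct^3d^2}$ points.

A slice in $(x_1,x_2)$ is therefore covered by $e^{Ct^3d^2}$ balls of squared radius $\zeta^2X_1$, where $X_1=x_1^2+t^3x^2+o(1)$. Adding a normal matrix to $P$ does not decrease $s_r$, and $\|\Pi_Pz\|\le C|\Pi_Pz|/\sqrt d$. So every center has $s_r\ge c/\sqrt d$. Lemma 2(d) and Eq. (4.3) give

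$$\mu(\text{slice})\mathrel{\dot\le}e^{Ct^3d^2}\,\Theta^{-1}\zeta^DX_1^{D/2}. \tag{4.9}$$

In this range we keep one indicator, in the form $\mathbf 1_{E_P}\le e^{Q/2\beta-(1-t)(n-D)/2}$. Condition on the restriction of $X$ to $T'$. In each of the $n-D+1$ directions orthogonal to $XT'$, the components of $(X\hat z,X\hat z')$ are $(g,\,qg+x_2g')$, with $g$ and $g'$ independent standard Gaussians. The variable $Q$ is the sum of the $g^2$.

Put $X_2=x_2^2+2\beta$. For each of these directions, the factor $e^{Q/2\beta}$ multiplies the Gaussian integral by

$$\Big[1+\frac{x_2^2+\beta}{\beta(q^2+x_2^2+\beta)}\Big]^{1/2}\le\Big(\frac{X_2}{q^2\beta}\Big)^{1/2}.$$

We combine this with Eqs. (4.7) and (4.9), using $X_1+X_2\le(1+2t^3)(x^2+2\beta)$. The contribution of the slice is

$$\mathrel{\dot\le}\ e^{Ct^2d^2}\,\frac{\zeta^D}{\Theta}\,(e\beta)^{-(n-D)/2}\,\frac{X_1^{D/2}X_2^{(n-D)/2}}{(X_1+X_2)^{n/2}} .$$

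By the weighted arithmetic–geometric mean inequality, the last fraction is at most

$$(D/n)^{D/2}(1-D/n)^{(n-D)/2}\mathrel{\dot\le}e^{Ct^2d^2}(u/e)^{(n-D)/2}.$$

Since $u/(e^2\beta)=e^{(2S-b)/t}$, the contribution is $\mathrel{\dot\le}\zeta^De^{(Ct^2-b/2)d^2}$. By Eq. (4.4), this is at most $1$ when $C_1$ is large.

The three ranges give $\mathbb E\mathcal Z^2\mathrel{\dot\le}1$, and hence $\mathbb P(\mathcal Z>0)\ge e^{-o(d^2)}$. The minimum of $|X(\tilde P-a)|/\sqrt n$ over the deterministic set (4.5) is a $C/d$-Lipschitz function of $X$. By Gaussian concentration, Eqs. (4.5) and (4.6) therefore have a solution w.h.p., after enlarging $C$ in Eq. (4.6).

### D. Return to the learning problem

Consider first the Gaussian regression problem $y=XP_*+\sqrt{\mathcal A}\,\epsilon$. Since $\tau<1$, the matrix $P_1=X^+y$ interpolates, and $L(P)=|X(P-P_1)|^2/n$. Put

$$a=P_1/\sqrt K,\qquad \mathcal H=\operatorname{span}(P_*,P_1).$$

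The norm condition in Eq. (4.2) is the standard formula for the minimum-norm interpolator [4]. The operator-norm condition holds w.h.p. because the part of $P_1$ orthogonal to $P_*$ is uniformly oriented.

Conditionally on $P_1$, the law of $X$ is invariant under rotations of $\mathcal H^\perp$. We can therefore couple $X$ to a standard Gaussian matrix $X'$, independent of $P_1$, so that their restrictions to $\mathcal H^\perp$ have the same ordered right singular vectors. Interlacing and the Marchenko–Pastur and Bai–Yin laws [20] give, uniformly in $j\le n$,

$$s_j(X|_{\mathcal H^\perp})\le s_j(X)=(1+o(1))\,s_j(X'|_{\mathcal H^\perp}).$$

So w.h.p. we have $|Xz|\le(1+o(1))|X'z|+Cd\,|\Pi_{\mathcal H}z|$ for all $z$. Take $\tilde P$ from Eqs. (4.5) and (4.6) for $X'$, and set $P=\sqrt K\tilde P$. This proves Eq. (4.1) for Gaussian data, since a factor $1+C\delta$ can be absorbed in $e^{C\delta^{3/2}/t}$.

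It remains to replace Gaussian samples by contexts. Take a net of the matrices in $\overline{\mathcal M}$ that satisfy the first two conditions of Eq. (4.1). We give it an arbitrarily small fixed mesh, so it has $e^{O(d^2)}$ points. For Gaussian data, some net point satisfies the third condition with a larger constant. For fixed $\nu>0$, the free energy

$$\mathcal F=-\frac1{\nu n}\ln\sum_{P\in\text{net}}e^{-\nu nL(P)}$$

is within $O(1/\nu)$ of the minimum of $L$ over the net.

Replace the samples one at a time. Let $\langle\cdot\rangle$ be the Gibbs average defined by the other samples. The sample being replaced enters $-\nu n\mathcal F$ through $\ln\Upsilon$, where

$$\Upsilon=\langle e^{-\nu(y-P\cdot h)^2}\rangle\in(0,1].$$

For both kinds of sample, Jensen's inequality gives $\mathbb E(\ln\Upsilon)^2=O(1)$. For a context,

$$\mathbb E\,\Upsilon^j=\Big\langle\mathbb E\det\big(I_j+2\nu\,[\mathcal C(P_i,P_k)]_{i,k\le j}\big)^{-1/2}\Big\rangle .$$

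By Lemma 1(a), each of these moments agrees with its Gaussian counterpart up to $o(1)$, uniformly in the Gibbs measure. Truncating the logarithm and approximating it by polynomials shows the same for $\mathbb E\ln\Upsilon$.

Thus $\mathbb E\mathcal F$ changes by $o(1)$ in total. The Efron–Stein inequality gives $\operatorname{Var}\mathcal F=O(1/n)$ in both models. Taking $\nu$ large completes the proof. ∎

## V. CRITICAL THEORY OF RANK-CONSTRAINED LICL

### A. Scaling law

**Theorem.** *Consider the fresh-task model of Section II A, with $\tau$ and $\lambda\in(0,1]$ fixed. W.h.p., every global minimizer of Eq. (2.1) has the following properties. The constants do not depend on $\tau$ or $\lambda$.*

*(i) If $\tau\le\tau_c$, then $f\le C\lambda$ and $\mathcal E\le C$.*

*(ii) If $0<t\le t_0$, then $c\chi\le\mathcal E\le C\chi$, with $\chi$ and $\Lambda$ as in Eq. (1.4). Moreover,*

$$\mathcal E=B\chi\,\big[1+O(\chi^{-1/4})\big],\qquad f=\frac{Bt}{\tau_c^2}\,e^{\mathcal W(\Lambda)-1-2S/t}\,\big[1+O(\chi^{-1/2})\big]. \tag{5.1}$$

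*(iii) If $t\ge t_0$, then $\mathcal E\le C$.*

*Proof.* The penalty $\lambda|P\Sigma^{-1/2}|^2$ is comparable to $\lambda|P|^2$, and $|P|^2=\mathcal E+O(\sqrt{\mathcal E})$. Since $f\le f(0)\le C$ w.h.p., a minimizer has $\mathcal E\le C/\lambda$. Proposition 1 therefore applies to it.

For (i), add independent contexts until the sample complexity is $\tau_c+t'$. Proposition 2 with $K=K_0$ gives a matrix with $|P|\le C$ whose loss on the original contexts is at most $Ce^{-S/t'}/\tau$. For small $t'$ this is below $\lambda$. Hence the minimizer has $f\le C\lambda$, and so $|P|\le C$.

For (iii), divide at least half of the data into blocks of sample complexity $\tau_c+t_0/2$. Equation (3.1), applied to each block, gives $L\ge c\mathcal E$. Since $L\le C$, the claim follows.

For (ii), put $\mathcal W=\mathcal W(\Lambda)$, $x_*=1+\mathcal W$ and $L_0=u^2e^{-1-2S/t}$. Then

$$\frac\lambda{1+\gamma}=\Lambda L_0,\qquad \Lambda+e^{\mathcal W}=x_*e^{\mathcal W},\qquad c\le\chi=\frac1{tx_*}\le\frac1t .$$

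Choose $K\ge K_0$ with

$$K\le B\chi(1+C\chi^{-1/2}),\qquad B/K+C\delta^{3/2}\le1/\chi .$$

For large $\chi$ this is possible because $\delta\le C/\chi$. For bounded $\chi$, a large constant $K$ suffices. The matrix of Proposition 2 has a last column of norm $o(1)$, so comparison with it gives

$$f\le(1+C\chi^{-1/2})\,B\chi L_0\,x_*e^{\mathcal W}. \tag{5.2}$$

Equation (3.1) gives $f\ge c\mathcal EL_0e^{c/t\mathcal E}$. With $s=\chi/\mathcal E$, Eq. (5.2) then implies $e^{csx_*}\le Cse^{2x_*}$, so $s\le C$. If $\mathcal E$ exceeds a large constant, including the penalty gives

$$f\ge c\mathcal EL_0(1+\Lambda)\ge c\mathcal EL_0\,x_*e^{\mathcal W},$$

so $\mathcal E\le C\chi$. Thus $c\chi\le\mathcal E\le C\chi$. Together with Eq. (5.2), this settles the case of bounded $\chi$.

Let $\chi$ be large. Comparing Eqs. (3.2) and (5.2) gives $\psi\le C/\chi$. The last column of $P$ has squared norm at most $\psi\mathcal E$, so the penalty is at least $(1-C\chi^{-1/2})\Lambda L_0\mathcal E$. Set $x=(1-C\chi^{-1/2})B/(t\mathcal E)$. Equation (3.2) now gives

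$$f\ge(1-C\chi^{-1/2})\,\frac{BL_0}t\,\frac{\Lambda+e^{x-1}}x,$$

and we have the identity

$$\frac{\Lambda+e^{x-1}}x=e^{\mathcal W}\Big[1+\frac{e^{x-x_*}-1-(x-x_*)}x\Big].$$

Since $x$ is comparable to $x_*\ge1$, the last fraction is at least $c(x/x_*-1)^2$. Comparison with Eq. (5.2) yields the formula for $f$ and the bound $|x/x_*-1|\le C\chi^{-1/4}$. This is Eq. (5.1). ∎

### B. Ridgeless limit and peak height

Let $\lambda\to0$ after $d\to\infty$, at fixed small $t>0$. Then $\mathcal W\to0$, the penalty vanishes, and Eq. (5.1) becomes

$$\mathcal E=\frac Bt\big[1+O(t^{1/4})\big],\qquad L=\frac{Bt}{e\,\tau_c^2}\,e^{-2S/t}\big[1+O(t^{1/2})\big]. \tag{5.3}$$

The training loss is positive above the threshold but smaller than every power of $t$.

To find the peak at small $\lambda$, put $t_\lambda=2S/\ln(1/\lambda)$ and fix $\eta\in(0,1)$.

- For $0<t\le(1-\eta)t_\lambda$, we have $\mathcal W\ge\frac12\ln\Lambda\ge S\eta/t$, so $\chi\le1/(S\eta)$.
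- For all larger $t$, we have $\chi\le1/t$.
- At $t=(1+\eta)t_\lambda$, we have $\Lambda\to0$ as $\lambda\to0$, so $t\chi\to1$.

Parts (i) and (iii) cover the remaining values of $\tau$. Letting $\eta\to0$, we conclude that

$$\sup_\tau\mathcal E(\tau,\lambda)\sim\frac B{2S}\ln\frac1\lambda\qquad(\lambda\to0). \tag{5.4}$$

Here $\mathcal E(\tau,\lambda)$ may be either the upper or the lower limit in probability as $d\to\infty$. For a head of half the token dimension, $\tau_c=3/4$ and $S\approx0.098$.

## VI. SUMMARY AND DISCUSSION

For fresh tasks and global minimizers, the Landau description of LICL does not extend to any fixed key–query ratio below one. The two critical behaviors compare as follows.

| | Unconstrained [2,3] | $0<\rho<1$ |
|---|---|---|
| Threshold $\tau_c$ | $1$ | $\rho(2-\rho)$ |
| Ridgeless error, $t\to0^-$ | $\mathcal A/\lvert t\rvert$ | bounded |
| Error at $t=0$, $\lambda\to0$ | $\propto\lambda^{-1/2}$ | bounded |
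| Ridgeless error, $t\to0^+$ | $\mathcal A/t$ | $B/t$ |
| Peak height | $\propto\lambda^{-1/2}$ | $(B/2S)\ln(1/\lambda)$ |

The difference comes from the entropy $S$. The unit-norm matrices of rank $r$ have $e^{(S+o(1))d^2}$ times the volume of a unit sphere of the same dimension. The learner can use this excess volume to fit the $td^2$ surplus samples to exponentially high accuracy, or to keep its norm small. The Lambert function describes how the ridge divides the entropy between these two uses.

As $\rho\to1$, we have $S\to0$ and $B\to\mathcal A$, so the surviving amplitude joins the Landau one. Our constants are not uniform in this limit, and the crossover remains to be described.

The proof leaves three cases open. With a finite pool of $\kappa d$ tasks, $P$ can adapt to individual tasks and Lemma 1(a) fails. Separate weight decay on the query and key matrices produces a nuclear-norm penalty, which we have not treated. Finally, the construction of Section IV is not an algorithm, and we do not know whether gradient flow reaches these minimizers.

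## Appendix A: Derivation of the context statistics

Conditioning the inputs on their labels gives the exact representation

$$v=\begin{pmatrix}\nu\mathbf w+\sqrt{\gamma_d\nu}\,\Big(I-\dfrac{\mathbf w\mathbf w^\top}{(1+\sigma^2)d}\Big)^{1/2}g\\[2mm] (1+\sigma^2)\nu\end{pmatrix},\qquad \gamma_d=\frac{(1+\sigma^2)d}\ell .$$

Here $\nu\sim\chi^2_\ell/\ell$, $g\sim\mathcal N(0,I_d)$ and $\mathbf w$ are independent. The formulas for $\Sigma$, for $P_*=\mathbb E[y_{\ell+1}h]$ and for $\mathcal E$ follow.

Write $\mathbf w=\sqrt d\,g'/|g'|$ with $g'$ standard Gaussian, and compare $(\mathbf w,\bar v)$ with the Gaussian vector

$$\mathbf g=\Big(g',\ \frac{g'+\sqrt\gamma\,g}{\sqrt{1+\gamma}},\ 1\Big).$$

Each unit linear form of the difference is $o(1)$ in $L^4$, uniformly. This holds because $\nu-1$, $\sqrt d/|g'|-1$ and $\mathbf w\cdot g/d$ tend to zero in every fixed moment.

For a matrix $H$ of bounded Frobenius norm, we may therefore replace $H(\mathbf w,\bar v)$ by $H\mathbf g$, with an error $o(1)$ in $L^4$. For the Gaussian vector,

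$$\operatorname{Var}|H\mathbf g|^2\le C\|H\|^2|H|^2. \tag{A1}$$

Lemma 1(a) follows by polarization.

For (b), let $\Pi$ project away from the top $\lfloor\sqrt d\rfloor$ left singular vectors of $P-P_*$. Then $\|\Pi P\|=O(d^{-1/4})$, and Eq. (A1) gives

$$\sigma^2+|\Pi(\mathbf w/\sqrt d-P\bar v)|^2=\mathcal E_b+o(1)\quad\text{in }L^1 .$$

Up to $o(1)$, the rest of $\mathcal C(P,P)$ is a sum of squared Gaussian variables with total mean $\mathcal E-\mathcal E_b$. By convexity,

$$\phi(P)\le\sup_{g_0}\mathbb E\,[\beta+\mathcal E_b+(\mathcal E-\mathcal E_b)g_0^2]^{-1/2}+o(1),$$

where $g_0$ ranges over Gaussian variables, not necessarily centered, with $\mathbb Eg_0^2=1$. All of them satisfy $\mathbb P(|g_0|\le s)\le Cs$. Hence

$$\mathbb E(1+xg_0^2)^{-1/2}\le\min\Big\{Cx^{-1/2}\ln(2+x),\ \tfrac12+\tfrac12(1+cx)^{-1/2}\Big\}\le(1+x)^{-c_0}.$$

The last inequality gives the first bound of (b). The logarithmic estimate gives the second when $\mathcal E_b\le\mathcal E/2$, and the other case is immediate.

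For (c), put $\bar{\mathbf x}=\sqrt d\,\mathbf x_{\ell+1}$. The squared norm of the projection of $h$ on $T$ is

$$|\bar{\mathbf x}|^2|\bar v|^2-|U_\perp^\top\bar{\mathbf x}|^2\,|W_\perp^\top\bar v|^2 ,$$

and each factor concentrates by Eq. (A1).

The bound on $\|X\|$ uses the following consequence of the main theorem of Ref. [21]. Take $2N$ independent copies $h^\mu$ of a centered isotropic vector in $\mathbb R^N$ whose unit linear forms have bounded fourth moments. Then, with probability at least $1-1/N$,

$$\Big\|\sum_\mu h^\mu h^{\mu\top}\Big\|\le C\Big(N+\max_\mu|h^\mu|^2\Big).$$

The comparison with $\mathbf g$ verifies the moment condition. Chi-square tail bounds give $\max_\mu|h^\mu|^2\le CN$ w.h.p. ∎

## Appendix B: Volume estimates on the fixed-rank manifold

Let $\Gamma_r$ be the multivariate gamma function. For $k\ge r+p$, an $r\times p$ block $Y$ of a Haar matrix in $O(k)$ has density [22]

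$$\pi^{-rp/2}\frac{\Gamma_r(k/2)}{\Gamma_r((k-p)/2)}\det(I-YY^\top)^{(k-r-p-1)/2},\qquad \|Y\|<1. \tag{B1}$$

The Grassmannian has volume $\mathsf G_p=\pi^{rp/2}\,\Gamma_r(r/2)/\Gamma_r((r+p)/2)$.

For $k=r+p$, the density (B1) is at least $1/\mathsf G_p$. This proves Lemma 2(e). For $k=r+p+1$, the density is constant and so equals $1/\mathsf B_p$. Comparing the gamma functions gives $\mathsf G_p\le e^{O(d\ln d)}\mathsf B_p$.

*Part (a).* Write $P=AW^\top$, where $A$ now has size $d\times r$. The volume element is $\det(A^\top A)^{p/2}\,dA\,dW$. The Wishart integral gives

$$\Theta=\frac{\Gamma_r(r/2)\,\Gamma_r((d+p)/2)}{\Gamma_r(m/2)\,\Gamma_r(d/2)} .$$

Let $\varphi(x)=x\ln x$. Stirling's formula yields

$$\frac{\ln\Theta}{d^2}\to\frac12\int_0^\rho\big[\varphi(2-\rho-s)+\varphi(\rho-s)-2\varphi(1-s)\big]ds=S .$$

The integrand is positive by strict convexity.

*Part (b).* We recall the reflection argument for minimality [12]. At $P\in\mathcal M$ with column frame $U$, the isometry $P'\mapsto(2UU^\top-I)P'$ preserves $\mathcal M$, fixes $P$ and reverses every normal vector. The mean curvature vector therefore vanishes. The divergence of $\Pi_PJ$ is the inner product of that vector with $J$, so it vanishes too.

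Now integrate the divergence of $e^{-D|P-sJ|^2/2}\,\Pi_PJ$ over $\mathcal M$. There is no boundary term at lower rank. Indeed, a cutoff at $s_r(P)\sim\epsilon$ has gradient $O(1/\epsilon)$, while by Eq. (2.4) that region has weighted volume $O(\epsilon^2)$. Since $\Pi_PP=P$, we obtain

$$\mathbb E_{\pi_{sJ}}[P\cdot J]=s\,\mathbb E_{\pi_{sJ}}|\Pi_PJ|^2,\qquad \frac{\partial}{\partial s}\ln F(sJ)=-Ds\,\mathbb E_{\pi_{sJ}}|\Pi_P^\perp J|^2\le0. \tag{B2}$$

*Part (c).* The matrix $\Pi_P^\perp Y$ has rank at most $\sqrt d$. By the Eckart–Young theorem,

$$|\Pi_P^\perp J|^2\ge|\Pi_P^\perp J_0|^2-\sqrt d\,\|J_0\|^2 .$$

Under $\pi_0$, the variable $|\Pi_P^\perp J_0|^2$ has mean $(1-D/N)|J_0|^2$. It is a $C\|J_0\||J_0|$-Lipschitz function of the frames, so its variance proxy is $CM^2|J_0|^4/d^2$.

By Eq. (B2) and Jensen's inequality, the relative entropy of $\pi_{sJ}$ with respect to $\pi_0$ is at most $Ds^2|J|^2$. For $s\le1$, the entropy inequality then gives

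$$\mathbb E_{\pi_{sJ}}|\Pi_P^\perp J|^2\ge(1-\tau_c-CM|J|)\,|J_0|^2-o(1).$$

Integrating Eq. (B2) over $0\le s\le1$ proves the claim.

*Part (d).* Let $J'=\sqrt DJ$. Let $H$ be the diagonal matrix of its top $r$ singular values, and let $W_0$ be the corresponding right frame. With $Z$ a standard Gaussian $d\times r$ matrix,

$$F(J)=\frac{\mathsf G_p}{(2\pi)^{rp/2}}\,\mathbb E_{W,Z}\Big[e^{-|J'W_\perp|^2/2}\prod_{j\le r}s_j(J'W+Z)^p\Big].$$

We have $s_j(J'W)\le s_j(J')$. By Mirsky's inequality, the product is at most

$$(\det H)^p\exp\big(p\sqrt r\,|Z|/s_r(J')\big).$$

The mean of this exponential over $Z$ is at most $e^{Cd^2/s}$. Also $|J'W_\perp|\ge|HY|$, where $Y=W_0^\top W_\perp$.

Represent $YY^\top$ as $Z_1(Z_0^\top Z_0)^{-1}Z_1^\top$, where $Z_0$ is a Gaussian $m\times p$ matrix and $Z_1$ consists of its first $r$ rows. Appending one more Gaussian row to $Z_0$ decreases $YY^\top$. It also turns the law of $Y$ into the uniform case $k=r+p+1$ of Eq. (B1). Therefore

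$$\mathbb E\,e^{-|HY|^2/2}\le\frac{(2\pi)^{rp/2}}{\mathsf B_p\,(\det H)^p}.$$

Combining these bounds gives $F(J)\le e^{Cd^2/s}\,\mathsf G_p/\mathsf B_p\mathrel{\dot\le}e^{Cd^2/s}$. ∎
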